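# A gradient method with momentum that stays one step behind conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient method with momentum can select its two coefficients by minimizing a quadratic model on the plane spanned by the gradient and the last step. On quadratics, the exact $2\times2$ Hessian gives the conjugate gradient method, but it costs additional evaluations. We ask how much must be lost without these evaluations, and we show that the answer is exactly one iteration. We give a closed formula for the $2\times2$ matrix that uses the last two gradients, the last step and an upper bound on the curvature. With unit steps, the resulting method reproduces the full-memory SR1 method on every strictly convex quadratic, and it is never more than one iteration behind conjugate gradients. We classify all momentum methods with this delay and find that, among those satisfying the secant equation, the formula is forced. A stabilized version tolerates inexact gradients. With a safeguard, it has $\mathcal O(\epsilon^{-2})$ complexity on nonconvex problems and an accelerated, dimension-free local rate.

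## 1 Introduction

We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$ by iterations of the form
$$x_{k+1}=x_k-\alpha_kg_k+\beta_ks_k,\tag{1}$$
where $g_k=\nabla f(x_k)$, $s_k=x_k-x_{k-1}$ and $s_0=0$. Lapucci, Liuzzi, Lucidi, Pucci and Sciandrone [1] compute $(\alpha_k,\beta_k)$ from a two-dimensional model with Hessian $H_k$. They describe three ways of building $H_k$:

- finite differences, with two additional gradients per iteration;
- interpolation, with two additional function values;
- a diagonal secant matrix, with no additional evaluation.

On a quadratic, the first two are exact and give the conjugate gradient (CG) method. The third is in general not exact unless the Hessian is diagonal. This suggests the following question.

*If $f$ is evaluated only at the iterates, how close to CG can iteration (1) stay, and with which matrices $H_k$?*

We prove that a delay of one iteration is both achievable and unavoidable, and that there is essentially one secant matrix $H_k$ achieving it.

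Section 2 presents the formula and the related works. Sections 3 and 4 analyze the method on quadratics, and Section 5 contains the lower bound and the classification. Section 6 deals with inexact gradients and Section 7 with general objectives. Conclusions are drawn in Section 8.

## 2 The main idea

The direction in [1] solves a quasi-Newton subproblem with an added constraint:
$$\min_d\; g_k^Td+\tfrac12d^TB_kd\qquad\text{s.t. } d=-\alpha g_k+\beta s_k.\tag{2}$$
Let $P_k=[-g_k\;\;s_k]$, $y_k=g_k-g_{k-1}$ and $t_k=-g_k^Ts_k$. The optimality condition is
$$H_k\begin{bmatrix}\alpha\\ \beta\end{bmatrix}=\begin{bmatrix}\|g_k\|^2\\ t_k\end{bmatrix},\tag{3}$$
with $H_k=P_k^TB_kP_k$. If the secant equation $B_ks_k=y_k$ holds, then
$$H_k=\begin{bmatrix}\rho_k&-g_k^Ty_k\\-g_k^Ty_k&s_k^Ty_k\end{bmatrix},\tag{4}$$
and only $\rho_k$ remains to be chosen.

We look for matrices $B_k$ that retain all past secant equations and for which the constraint in (2) is inactive. This leads to the following method. Given $L>0$, take a gradient step with $\alpha_0=1/L$. For $k\ge1$, set
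$$b_k=\frac{g_k^T(g_{k-1}+Ls_k)}{g_{k-1}^Ts_k},\qquad \rho_k=L\|g_k\|^2-\frac{\|g_k\|^4}{t_k}-b_k\,g_k^Tg_{k-1}.\tag{5}$$
Direct substitution shows that (3)–(5) are solved by
$$\alpha_k=\frac1{\nu_k},\qquad\beta_k=\frac{b_k}{\nu_k},\qquad\text{where }\ \nu_k=L-\frac{\|g_k\|^2}{t_k}-b_k.\tag{6}$$
The method is iteration (1) with these coefficients and no line search. We call iteration $k\ge 1$ *regular* if $t_k>0$ and $\nu_k>0$.

### 2.1 Related works

**Subspace minimization CG methods.** The form (4) is due to Yuan and Stoer [2]. They estimate $\rho_k$ from the last step, as do Dai and Kou [3] and later authors. We are not aware of an earlier choice of $\rho_k$ that needs no additional evaluation and gives quadratic termination with unit steps in every dimension.

**Heavy-ball methods.** Polyak's tuning [4] needs both ends of the spectrum and matches only the worst-case rate of CG. The closest result to ours is that of Goujaud, Taylor and Dieuleveut [5]. Their adaptive iteration (1) minimizes the distance to the solution over the Krylov space, but it requires the optimal value of $f$. We require only a curvature bound, which on quadratics can be found by doubling.

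**Termination without line searches.** The methods of Dixon [6], Nazareth [7], and Ansari-Önnestam and Forsgren [8] terminate on quadratics without exact line searches. They use auxiliary vectors and are not formulated as iterations (1).

**SR1 and Radau–Lanczos methods.** On quadratics, our iterates are those of the SR1 method started at $LI$. The hereditary and termination properties of SR1 are classical [9], and the preservation of $B_k\succeq\nabla^2f$ is also known [10]. The same iterates arise in the Radau–Lanczos method of Frommer, Lund, Schweitzer and Szyld [11], whose analysis uses the weight $(LI-\nabla^2f)^{-1}$ that we adopt in Section 6.

The points generated on a quadratic are therefore known. As far as we know, their generation by (5)–(6), the classification and the stabilized method are new.

## 3 Solution of the two-dimensional problem

In Sections 3–6, $f$ is a quadratic with Hessian $A\succeq\mu I$, $\mu>0$, minimizer $x^*$ and minimum $f^*$. Let $\mathcal K_k=\operatorname{span}\{g_0,\dots,A^{k-1}g_0\}$, with $\mathcal K_0=\{0\}$. Every iteration (1) satisfies $s_k\in\mathcal K_k$ and $g_k\in\mathcal K_{k+1}$.

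The CG iterate $z_k$ is the minimizer of $f$ on $x_0+\mathcal K_k$. We denote by $r\le n$ the first index with $z_r=x^*$. Finally, we define
$$B_k=LI-\sum_{j=1}^k\frac{g_jg_j^T}{t_j}.\tag{7}$$

**Proposition 1.** *Let $k\geq 0$ and suppose that iterations $1,\dots,k$ are regular. Then:*

*(a) $0\prec B_k\preceq LI$, and $B_k=A$ on $\mathcal K_k$;*

*(b) $B_ks_{k+1}=-g_k$ and $g_{k+1}\perp\mathcal K_k$;*

*(c) $H_k=P_k^TB_kP_k$ if $k\ge1$. Moreover, $b_1=0$, and $b_k=t_k/(\alpha_{k-1}t_{k-1})$ if $k\ge2$.*

*If $A\preceq LI$, then every iteration with $g_k\ne0$ is regular, and $B_k\succeq A$.*

*Proof.* The case $k=0$ is immediate. Assume the statement for all smaller indices, and let $t_k>0$.

Since $g_k\perp\mathcal K_{k-1}$, we have $B_k=B_{k-1}=A$ on $\mathcal K_{k-1}$, and $s_k\notin\mathcal K_{k-1}$. Moreover, $B_ks_k=-g_{k-1}+g_k=As_k$. Hence $B_k=A$ on $\mathcal K_k$.

The vector $g_k$ is orthogonal to $g_0,\dots,g_{k-2}$, so (7) gives
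$$B_kg_k=\Big(L-\frac{\|g_k\|^2}{t_k}\Big)g_k-b\,g_{k-1},\tag{8}$$
where $b=0$ if $k=1$ and $b=g_k^Tg_{k-1}/t_{k-1}$ otherwise. From (1) and $g_k\perp s_{k-1}$ we get $t_k=\alpha_{k-1}g_k^Tg_{k-1}$. Thus $b$ has the value stated in (c), and $b\ge0$.

Multiplying (8) by $s_k^T$ and using $B_ks_k=y_k$, we obtain
$$b\,g_{k-1}^Ts_k=g_k^T(g_{k-1}+Ls_k).$$
Since $g_{k-1}^Ts_k=-s_k^TB_{k-1}s_k<0$, it follows that $b=b_k$. Multiplying (8) by $g_k^T$ gives $g_k^TB_kg_k=\rho_k$, which proves (c).

For $v=g_k-b_ks_k$, equation (8) yields
$$B_kv=\nu_kg_k,\qquad g_k^Tv=\|g_k\|^2+b_kt_k>0.\tag{9}$$
Suppose $\nu_k>0$. Then $v^TB_kv>0$. For every nonzero $h\perp g_k$ we have $h^TB_kv=0$ and $h^TB_kh=h^TB_{k-1}h>0$. Hence $B_k\succ0$, and (a) holds.

As $s_{k+1}=-v/\nu_k$, we have $B_ks_{k+1}=-g_k$. Therefore
$$g_{k+1}=-(B_k-A)s_{k+1},\tag{10}$$
and this vector is orthogonal to $\mathcal K_k$ by (a). This proves (b).

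Now let $A\preceq LI$, and assume inductively that $C=B_{k-1}-A\succeq0$. If $g_k=-Cs_k\ne0$, then $t_k=s_k^TCs_k>0$. By the Cauchy–Schwarz inequality,
$$B_k-A=C-\frac{Cs_ks_k^TC}{s_k^TCs_k}\succeq0.$$
Relation (9) was derived from $t_k>0$ alone. It gives $\nu_k\,g_k^Tv=v^TB_kv>0$, so $\nu_k>0$. ∎

By (b), $y_k-B_{k-1}s_k=g_k$, so (7) is exactly the SR1 update. The full SR1 step thus lies in the momentum plane, and it can be computed without storing $B_k$.

## 4 Properties of the iterates

**Proposition 2.** *Let $A\preceq LI$ and $g_k\ne0$. Then
$$f(z_{k+1})\le f(x_{k+1})\le f(z_k)-\frac{\|\nabla f(z_k)\|^2}{2L}.\tag{11}$$
In particular, $x^*$ is reached within $r+1$ iterations. The step $d_k=s_{k+1}$ satisfies
$$g_k^Td_k\le-\frac{\|g_k\|^2}{L},\qquad\|d_k\|\le\frac{\|g_k\|}{\mu},\qquad f(x_{k+1})\le f(x_k)+\tfrac12g_k^Td_k.\tag{12}$$
Finally, let $\mathcal Q_k$ be the set of strictly convex quadratics with Hessian at most $LI$ that have the same values and gradients as $f$ at $x_0,\dots,x_k$. Then $x_{k+1}$ is the unique minimizer over $\mathbb R^n$ of $\max_{q\in\mathcal Q_k}q(x)$.*

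*Proof.* Let
$$\varphi_k(x)=f(x)+\tfrac12(x-x_k)^T(B_k-A)(x-x_k).$$
By Proposition 1, $\varphi_k$ has Hessian $B_k\preceq LI$ and minimizer $x_{k+1}$. It has the same values and gradients as $f$ on $x_0+\mathcal K_k$. By (10), $t_{k+1}\ge0$ and
$$f(x_{k+1})=\min\varphi_k-\tfrac12t_{k+1}\le\varphi_k\Big(z_k-\frac{\nabla f(z_k)}{L}\Big)\le f(z_k)-\frac{\|\nabla f(z_k)\|^2}{2L}.$$
The first inequality in (11) follows from the definition of $z_{k+1}$. The bounds (12) follow from $\mu I\preceq B_k\preceq LI$ and $\min\varphi_k=f(x_k)+\frac12g_k^Td_k$.

Every $q\in\mathcal Q_k$ generates the same points $x_0,\dots,x_k$ and the same matrix $B_k$. Applying Proposition 1 to $q$ gives $q\le\varphi_k$. Since $\varphi_k\in\mathcal Q_k$, the maximum equals $\varphi_k$. ∎

Every bound on $f(z_k)-f^*$, including those for clustered spectra, therefore holds for $f(x_{k+1})-f^*$. By (12), the direction passes the test in [1] when $c_1\le1/L$ and $c_2\ge1/\mu$. The Armijo search, with any parameter up to $1/2$, accepts the unit step. The last assertion is an optimality property conditional on the observed history, in the spirit of [12].

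**Remark 1.** Let $A=\operatorname{diag}(1,2,3)$, $L=4$ and $g_0=(1,1,1)$. The pairs $(\alpha_k,\beta_k)$ are $(\frac14,0)$, $(\frac35,0)$, $(\frac59,\frac5{27})$, $(\frac12,\frac1{10})$. The successive gradients are $\frac14(3,2,1)$, $\frac1{10}(3,-1,-2)$, $\frac1{20}(1,-2,1)$ and $0$.

**Remark 2.** The proof of (11) uses only that iterations $1,\dots,k$ are regular and $t_{k+1}\ge0$. If no curvature bound is known, one can start from any $L_0>0$. Whenever $g_k\neq0$ and iteration $k$ is not regular, one doubles $L$ and restarts from $x_{k-1}$. There are at most $\max\{0,\lceil\log_2(\lambda_{\max}(A)/L_0)\rceil\}$ restarts, and every retained step satisfies (11) within its own run.

## 5 Necessity of the delay and uniqueness of the formula

**Definition 1.** Fix $n$ and an open interval $J\subseteq(0,\infty)$, and consider the quadratics whose Hessian has spectrum in $J$. A *momentum rule* performs (1) until $g_k=0$, choosing real numbers $\alpha_k,\beta_k$ as arbitrary functions of $(x_j,f(x_j),g_j)_{j\le k}$. It is *prompt* if it reaches $x^*$ within $r+1$ iterations, for every such quadratic and every $x_0$.

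No continuity or memory restriction is imposed. Any rule satisfying $f(x_{k+1})-f^*\le C\,(f(z_k)-f^*)$ is prompt, even if $C$ depends on the problem.

For every rule we have $g_k=p_k(A)g_0$, where $p_{-1}=p_0=1$ and
$$p_{k+1}(\lambda)=(1+\beta_k-\alpha_k\lambda)p_k(\lambda)-\beta_kp_{k-1}(\lambda).$$
In particular, $p_k(0)=1$ and $x_k\in x_0+\mathcal K_{\deg p_k}$.

Let $v_1,\dots,v_r$ be the Lanczos vectors of $(A,g_0)$. Let $\pi_j$ be the characteristic polynomial of the $j\times j$ Lanczos matrix, with $\pi_0=1$. We use the following standard facts:

- the $\pi_j$ satisfy a three-term recurrence, and consecutive ones are coprime;
- they are orthogonal for $\langle p,q\rangle=g_0^Tp(A)q(A)g_0$;
- this form is positive definite on polynomials of degree less than $r$.

Write $\mathcal P_j$ for the polynomials of degree at most $j$. For $1\le j\le r$, the space $\mathcal U_j=\operatorname{span}\{\pi_j,\pi_{j-1}\}$ consists of the elements of $\mathcal P_j$ orthogonal to $\mathcal P_{j-2}$.

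**Proposition 3.** *For every momentum rule and every $1\le k\le n$, there is a problem that CG solves in $k$ iterations and the rule does not.*

*If the rule is prompt, then on every problem and for $1\le k\le r$ we have $\deg p_k=k$. Moreover, for infinitely many $\tau$ there is a nonzero $\ell_\tau\in\mathcal P_1$ such that*
$$\ell_\tau\,(\pi_k-\tau\pi_{k-1})\in\mathcal W_k:=\operatorname{span}\{\lambda p_k,\;p_k,\;p_{k-1}\}.\tag{13}$$

*Proof.* Take any problem with $r\ge k$. Let $\Pi$ be the orthogonal projector onto $\mathcal K_k$, and set
$$A_\tau=\Pi A\Pi+(I-\Pi)A(I-\Pi)+\tau v_kv_k^T.$$
For small $|\tau|$, the spectrum of $A_\tau$ lies in $J$. Let $f_\tau$ have Hessian $A_\tau$ and the same value and gradient as $f$ at $x_0$. The minimal polynomial of $g_0$ with respect to $A_\tau$ is $\pi_k-\tau\pi_{k-1}$, so CG minimizes $f_\tau$ in $k$ iterations.

Since $A_\tau=A$ on $\mathcal K_{k-1}$, the rule observes the same data at $x_0,\dots,x_{k-1}$ for $f_\tau$ as for $f$. It therefore produces the same $p_0,\dots,p_k$. The polynomials $\pi_k-\tau\pi_{k-1}$ are pairwise coprime, so a fixed nonzero polynomial is divisible by only finitely many of them. For all other small $\tau$, the rule has not terminated after $k$ iterations.

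If the rule is prompt, then for these $\tau$ its next polynomial $p^\tau_{k+1}\in\mathcal W_k$ is divisible by $\pi_k-\tau\pi_{k-1}$. This is (13). If $\deg p_k<k$, the data at $x_k$ would also be independent of $\tau$. So would $p^\tau_{k+1}$, which is impossible. ∎

**Proposition 4.** *Apply a prompt rule to a problem with $r\ge3$.*

*(a) If $g_2^Ts_1=0$, there is a real constant $L$ such that $(\alpha_k,\beta_k)$ is given by (5)–(6) for every $1\le k\le r-1$ with $g_{k-1}^Ts_k\ne0$.*

*(b) If $g_2^Ts_1\ne0$, there are $\gamma\ne0$ and a nonzero $e\in\mathcal P_1$ such that, for $1\le k\le r-1$,*
$$x_{k+1}=\tilde x_k-\gamma\nabla f(\tilde x_k),\qquad\tilde x_k\in x_0+\mathcal K_k,\qquad\nabla f(\tilde x_k)\perp e(A)\mathcal K_k.$$

*Proof.* *Step 1.* We show that for $3\le k\le r$ there is a quotient $\Phi_k$ of two nonzero elements of $\mathcal P_1$ such that
$$\Phi_kp_k\in\mathcal U_k,\qquad\Phi_kp_{k-1}\in\mathcal U_{k-1}.\tag{14}$$

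The polynomials in (13) are orthogonal to $\mathcal P_{k-3}$. If they span $\mathcal W_k$, then so are $\lambda p_k$, $p_k$ and $p_{k-1}$. In this case (14) holds with $\Phi_k=1$.

Otherwise, any three of them are linearly dependent. For distinct $\tau_1,\tau_2,\tau_3$ and constants $\sigma_i$, not all zero, we get
$$\Big(\sum_i\sigma_i\ell_{\tau_i}\Big)\pi_k=\Big(\sum_i\sigma_i\tau_i\ell_{\tau_i}\Big)\pi_{k-1}.$$
Both sums vanish, because $\pi_k$ and $\pi_{k-1}$ are coprime and $k\ge3$. The kernel of the matrix with rows $(1,1,1)$ and $(\tau_1,\tau_2,\tau_3)$ is spanned by a vector with no zero entry. Hence the three $\ell_{\tau_i}$ are multiples of one polynomial $\ell\neq0$, and $\ell\,\mathcal U_k\subseteq\mathcal W_k$. Comparing leading coefficients, we can write
$$\ell\pi_{k-1}=a_1p_k+a_2p_{k-1},\qquad\ell\pi_k=(a_1\lambda+a_3)p_k+a_4p_{k-1}.$$
With $e=a_1a_4-a_2(a_1\lambda+a_3)$, elimination gives
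$$e\,p_k=\ell\,[a_4\pi_{k-1}-a_2\pi_k],\qquad e\,p_{k-1}=\ell\,[a_1\pi_k-(a_1\lambda+a_3)\pi_{k-1}].$$
The first bracket lies in $\mathcal U_k$. The second lies in $\mathcal U_{k-1}$, by the three-term recurrence. If $e=0$, both brackets vanish, so $a_1=a_2=0$ and $\ell=0$, a contradiction. Thus (14) holds with $\Phi_k=e/\ell$.

*Step 2.* For $3\le k<r$, both $\Phi_kp_k$ and $\Phi_{k+1}p_k$ lie in $\mathcal U_k$. If they were independent, they would be coprime, and their ratio would have degree $k\ge3$. But $\Phi_k/\Phi_{k+1}$ has degree at most two. Hence a single $\Phi=e/\ell$ satisfies $\Phi p_k\in\mathcal U_k$ for all $2\le k\le r$.

*Step 3.* Suppose that $\Phi$ is not constant. Since $\deg p_k=k$, the polynomial $\ell$ is not constant. It divides $p_k$, so we can write
$$\ell=1-\gamma\lambda,\qquad p_{k+1}=\ell q_k,\qquad eq_k\perp\mathcal P_{k-1}\qquad(1\le k\le r-1).$$
This is the conclusion of (b), with $\nabla f(\tilde x_k)=q_k(A)g_0$. If $g_2^Ts_1$ were zero, $q_1$ would be orthogonal to both $\ell$ and $e$, and hence to itself. Therefore $g_2^Ts_1\ne0$.

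*Step 4.* Suppose that $\Phi$ is constant. Then $g_k\perp\mathcal K_{k-1}$ for $k\le r$. In particular, $g_2^Ts_1=0$ and $g_i^Tg_j=0$ for $|i-j|\ge2$. Setting $h_k=g_k^Tg_{k-1}$, we also have $t_k=\alpha_{k-1}h_k$.

By Proposition 3, $\alpha_j\neq0$ for $j<r$. With $\beta_0=0$,
$$\alpha_jAg_j=(1+\beta_j)g_j-g_{j+1}-\beta_jg_{j-1}.$$
For $2\le k\le r-1$, we compute each of $g_k^TAg_{k-2}$ and $g_k^TAg_{k-1}$ in two ways. This gives
$$\beta_kt_{k-1}=\alpha_kh_k,\qquad\frac{(1+\beta_k)h_k-\beta_k\|g_{k-1}\|^2}{\alpha_k}=\frac{(1+\beta_{k-1})h_k-\|g_k\|^2}{\alpha_{k-1}}.\tag{15}$$

We claim that $t_1\ne0$. Otherwise (15) gives $t_2=0$. Replace $A$ by $A+\tau v_2v_2^T$ for small $\tau\neq0$, keeping $f(x_0)$ and $g_0$. This changes none of $r$, $t_1$, $x_2$ and $g_2^Ts_1$, so again $t_2=0$. However, $t_2$ changes by $-\tau(v_2^Ts_2)^2$, which is nonzero because $\deg p_2=2$.

If $t_{k-1}\ne0$ and $h_k=0$, then (15) gives $\beta_k=0$ and $g_k=0$, which is impossible for $k<r$. Hence $t_k\ne0$ for $1\le k<r$. Dividing the second identity in (15) by $h_k$ and using the first, we find that
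$$L:=\frac{1+\beta_k}{\alpha_k}+\frac{\|g_k\|^2}{t_k}$$
does not depend on $k\in\{1,\dots,r-1\}$. This is (6) with $b_k=\beta_k/\alpha_k$. Finally,
$$0=g_{k+1}^Ts_k=-t_k+y_k^Ts_{k+1}=\alpha_k\,\big(h_k-Lt_k-b_k\,g_{k-1}^Ts_k\big),$$
so $b_k$ is given by (5). ∎

The second row of (3)–(4) states that $g_{k+1}^Ts_k=0$. Every prompt rule based on the secant equation therefore falls under (a). If its steps are descent directions, the first row then forces $\rho_k$ to be (5) for $k<r$. *Only the first stepsize and the constant $L$ are free.* Step 4 is a form of Geronimus' characterization of the two-term combinations of orthogonal polynomials that are again orthogonal [13].

**Remark 3.** Case (b) occurs. The points $x_{k+1}=z_k-\gamma\nabla f(z_k)$ satisfy (1) with the CG coefficients delayed by one index, because $I-\gamma A$ commutes with $A$. Those coefficients depend only on $A$ restricted to $\mathcal K_k$, which is known at iteration $k$.

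## 6 Inexact gradients

Proposition 1 relies on orthogonality to the whole Krylov space, which errors destroy. We now modify the rule so that its analysis involves only consecutive iterations.

Given $\eta>0$, take $\alpha_0=1/L$ and $b_1=0$. For $k\ge1$, set $w_k=t_k+\eta$ and
$$b_k=\frac{t_k}{\alpha_{k-1}w_{k-1}+\eta/L}\ \ (k\ge2),\qquad\frac1{\alpha_k}=L-\frac{\|g_k\|^2+b_kt_k}{w_k},\qquad\beta_k=\alpha_kb_k.\tag{16}$$
With $\eta=0$ and exact gradients, this is (6), by Proposition 1(c). From now on, $\kappa=L/\mu$ and $N=\lceil4\sqrt\kappa\rceil$.

The first result interprets a step of (16) as an exact plane search in a space with two more dimensions. For $0\prec A\prec I$, let $W=(I-A)^{-1}$ and
$$\Gamma(g,s,w,m)=\begin{bmatrix}w-g^TWg&-g^TWs\\-g^TWs&m-s^TWAs\end{bmatrix}.$$

**Proposition 5.** *Let $g\ne0$, $m>0$ and $\Gamma(g,s,w,m)\succeq0$. Set $t=-g^Ts$ and $b=t/m$. Then $\alpha=w/(w-\|g\|^2-bt)$ is well defined and $\alpha\ge1$. Moreover,*
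$$s^+=\alpha(-g+bs),\qquad g^+=g+As^+,\qquad t^+=-(g^+)^Ts^+$$
*satisfy $\Gamma(g^+,s^+,t^+,\alpha w)\succeq0$.*

*Proof.* Write $\Gamma$ as the Gram matrix of $g',s'\in\mathbb R^2$. For vectors $\bar u=(u,u')\in\mathbb R^{n+2}$, define $\langle\bar u,\bar v\rangle=u^TWv+u'^Tv'$. The operator $\bar A=A\oplus I$ is self-adjoint and positive definite, and
$$\langle\bar u,\bar A\bar v\rangle=\langle\bar u,\bar v\rangle-u^Tv.\tag{17}$$
By construction, $\langle\bar g,\bar g\rangle=w$, $\langle\bar g,\bar s\rangle=0$ and $\langle\bar s,\bar A\bar s\rangle=m$. For the nonzero vector $\bar p=-\bar g+b\bar s$, identity (17) gives
$$\langle\bar p,\bar A\bar s\rangle=0,\qquad0<\langle\bar p,\bar A\bar p\rangle=w-\|g\|^2-bt\le w.$$
Thus $\alpha\ge1$.

Let $\bar s^+=\alpha\bar p$ and $\bar g^+=\bar g+\bar A\bar s^+$. Then $\bar g^+$ is orthogonal to $\bar s$ and $\bar p$, and hence to $\bar g$ and $\bar s^+$. By (17),
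$$\langle\bar g^+,\bar g^+\rangle=\langle\bar g^+,\bar A\bar s^+\rangle=t^+.$$
Also $\langle\bar s^+,\bar A\bar s^+\rangle=\alpha w$. So the new matrix $\Gamma$ is the Gram matrix of the $\mathbb R^2$-components of $\bar g^+$ and $\bar s^+$. ∎

**Proposition 6.** *Let $\mu I\preceq A\preceq\frac L2I$, and let $R>0$ satisfy $R^2\ge2(f(x_0)-f^*)/\mu$. Run (1), (16) with $g_k=\nabla f(x_k)+\xi_k$, where $\|\xi_k\|\le\eta/(20R)$ whenever $\|x_k-x^*\|\le R$. Let $T$ be the first index with $f(x_T)-f^*\le50\kappa\eta$.*

*Then $x_0,\dots,x_T$ are well defined and lie within distance $R$ of $x^*$. For $k<T$,*
$$\|g_k\|^2\ge40L\eta,\qquad f(x_{k+1})\le f(x_k)-\frac{\|g_k\|^2}{4L},\tag{18}$$
*and for $1\le k<T$,*
$$f(x_k)-f^*\le2^{-\lfloor(k-1)/N\rfloor}\,(f(x_0)-f^*).\tag{19}$$

*Proof.* Dividing $f$ and $\eta$ by $L$ and translating, we may assume $L=1$ and $x^*=0$. Set $E_k=x_k^TAx_k$, $m_k=\alpha_kw_k$ and $\xi=\eta/(20R)$. We may assume $T>0$. Then $R^2\ge\kappa E_0>100\kappa^2\eta$, so $2\xi\le\kappa\xi\le R$.

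*Step 1: the iteration is well defined.* We prove by induction that, for $1\le k\le T$, we have $E_k\le E_0$ and
$$w_1\ge g_1^TWg_1,\qquad\Gamma(g_k,s_k,w_k,m_{k-1}+\eta)\succeq0\quad(k\ge2).\tag{20}$$
Note that $E_k\le E_0$ implies $\|x_k\|\le R$. For $k<T$ we then have
$$\|g_k\|^2\ge\tfrac12\mu E_k-\xi^2\ge\tfrac25\mu E_k>40\eta.$$

Let $s=s_{k+1}$, $g^+=g_k+As$ and $t^+=-s^Tg^+$. For $k=0$ we have $t^+=(g^+)^TWg^+$. For $k\ge1$, Proposition 5 applies, with the zero vector as previous step if $k=1$. In all cases, $t^+\ge0$ and $-g_k^Ts\ge\|g_k\|^2$. It follows that
$$s^TAs\le-g_k^Ts\le\big(\sqrt{E_k}+\sqrt\kappa\,\xi\big)\sqrt{s^TAs},$$
so $\|s\|\le2R$. Hence $|2\xi_k^Ts|\le\eta/5$, and
$$E_k-E_{k+1}=-g_k^Ts+t^++2\xi_k^Ts\ \ge\ \tfrac12\|g_k\|^2\ \ge\ \tfrac15\mu E_k.\tag{21}$$

Thus $x_{k+1}$ lies in the ball, and $\|g_{k+1}-g^+\|\le2\xi$. We have $\|W\|\le2$ and $\|g^+\|,\|g_{k+1}\|\le R$. Replacing $g^+$ by $g_{k+1}$ therefore changes $t^+$ by at most $4\xi R$. It changes each of $(g^+)^TWg^+$ and $(g^+)^TWs$ by at most $8\xi R$. The resulting perturbation of $\Gamma$ has norm at most $20\xi R=\eta$, and it is compensated by the term $\eta I$ that (16) adds to $\Gamma$. This proves (20) and (18).

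For $1\le k<T$ we now have $m_k\ge w_k\ge\|g_k\|^2>40\eta$, and so $t_k>0$. Let $F_k=E_k+w_k$. Since $-g_k^Ts_{k+1}=m_k-w_k$ for $k\geq1$, the identity in (21) gives
$$F_1\le E_0,\qquad F_{k+1}\le F_k-m_k+\tfrac75\eta\le F_k-\tfrac12w_k.\tag{22}$$

*Step 2: an almost conserved quantity.* We use a perturbed analogue of the error identities of Hestenes and Stiefel [14]. For $1\le k<T$, let
$$u_k=\frac{s_{k+1}}{m_k},\qquad U_k=\|u_k\|^2+\frac1{m_k},\qquad I_k=F_{k+1}U_k+u_k^Tx_{k+1},$$
with $u_0=0$ and $U_0=I_0=0$. Let $\omega_1=0$ and, for $k\ge2$,
$$\omega_k=\frac{t_k}{w_k}\cdot\frac{m_{k-1}}{m_{k-1}+\eta}\in[0,1].$$
From (16),
$$u_k=\omega_ku_{k-1}-\frac{g_k}{w_k},\qquad U_k=\frac{w_k+b_kt_k+b_k^2\|s_k\|^2}{w_k^2}.$$
Thus $U_1=1/w_1$. For $k\ge2$,
$$U_k-\frac1{w_k}=\omega_k^2\Big(U_{k-1}+\frac{\eta}{m_{k-1}^2}\Big).$$
Since $U_{k-1}\ge1/m_{k-1}$ and $t_k\le w_k$, it follows that
$$\omega_k^2U_{k-1}\le U_k-\frac1{w_k}\le\omega_kU_{k-1}.\tag{23}$$

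Using $x_{k+1}=x_k+m_ku_k$ and $g_k^Tx_k\ge E_k-\eta/20$, we get
$$u_k^Tx_{k+1}\le\omega_ku_{k-1}^Tx_k-\frac{F_k}{w_k}+m_kU_k+\frac{\eta}{20w_k}.$$
Together with (22) and (23), this gives $I_k\le\omega_kI_{k-1}+2\eta U_k$. Hence $I_k\le2\eta\sum_{j=1}^kU_j$.

*Step 3: the rate.* Let $k+1<T$ and $X_k=F_{k+1}U_k$. Since $|u_k^Tx_{k+1}|\le\sqrt{\kappa X_k}\le(X_k+\kappa)/2$, we have
$$X_k\le\kappa+4\eta\sum_{j=1}^k\frac{X_j}{E_{j+1}}.$$
By (21), $\sum_{j=1}^k1/E_{j+1}\le5\kappa/E_{k+1}<1/(20\eta)$. Hence $X_k\le\kappa+\frac15\max_{j\le k}X_j$, which implies
$$U_k\le\frac{2\kappa}{F_{k+1}}\le\frac1{50\eta}.\tag{24}$$

For $k\ge2$ we have $\omega_k^2\ge1-2\eta/w_k-2\eta/w_{k-1}$. By (23) and (24),
$$U_k\ge U_{k-1}+\frac{24}{25w_k}-\frac1{25w_{k-1}},$$
and so $U_k\ge\frac12\sum_{j=1}^k1/w_j$.

If $i\ge1$ and $i+N<T$, the Cauchy–Schwarz inequality, (22) and (24) yield
$$16\kappa\le N^2\le\Big(\sum_{j=i}^{i+N-1}w_j\Big)\Big(\sum_{j=i}^{i+N-1}\frac1{w_j}\Big)\le2F_i\cdot\frac{4\kappa}{F_{i+N}}.$$
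Thus $F_{i+N}\le F_i/2$, and (19) follows from $E_k\le F_k$ and (22). ∎

## 7 Algorithmic model

Let $f$ now be a possibly nonconvex function, bounded below, whose gradient is Lipschitz continuous with constant $L/2$. We run (16) in cycles. Restarts are natural here: without them, even exact plane search can fail to accelerate on functions that are quadratic near the minimizer [15].

**Algorithm 1.** Repeat the following cycle until the gradient vanishes.

1. Call the current point $x_0$. Choose $\theta\in(0,1)$, and set $\eta=\theta^2\|g_0\|^2/L$ and $x_1=x_0-g_0/L$.
2. For $k=1,2,\dots$:
   - If $\|g_k\|^2\le\theta\|g_0\|^2$, end the cycle at $x_k$.
   - Compute $d_k=-\alpha_kg_k+\beta_ks_k$ from (16).
   - If $d_k$ is defined and $f(x_k+d_k)\le f(x_k)-\|g_k\|^2/(8L)$, set $x_{k+1}=x_k+d_k$. Otherwise, reject the step and end the cycle at $x_k$.

**Proposition 7.** *(a) Algorithm 1 finds a point with $\|\nabla f\|\le\epsilon$ within $8L\Delta/\epsilon^2$ steps, where $\Delta$ is the initial value of $f-\inf f$. Each step costs one gradient and at most two function values.*

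*(b) Suppose that $\nabla^2f$ is Lipschitz continuous with constant $M$. Let $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succeq\mu I$. If a cycle starts with*
$$\theta\le\frac1{101\kappa},\qquad M\|x_0-x^*\|\le\frac{\theta^2\mu}{40\kappa^{5/2}},\tag{25}$$
*then it rejects no step, and it reaches $\|g_k\|^2\le\theta\|g_0\|^2$ within $3N\log_2(1/\theta)$ steps.*

*Proof.* Every step taken, including the first of a cycle, decreases $f$ by at least $\|g_k\|^2/(8L)$. Each rejection is followed by a gradient step. This proves (a).

For (b), let $\hat f$ be the second-order Taylor polynomial of $f$ at $x^*$. Set $D=\|x_0-x^*\|$ and $R=\sqrt\kappa\,D$. By (25), $\mu D/2\le\|g_0\|\le LD/2$, and therefore $10MR^3\le\eta\le LR^2$. On the ball of radius $R$ around $x^*$ we then have
$$\|\nabla f-\nabla\hat f\|\le\frac{\eta}{20R},\qquad|f-\hat f|\le\frac\eta{60}.$$
So Proposition 6 applies to $\hat f$. By (18), each step with $k<T$ decreases $f$ by at least
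$$\frac{\|g_k\|^2}{4L}-\frac\eta{30}\ge\frac{\|g_k\|^2}{8L},$$
and it is accepted. At index $T$,
$$\|g_T\|^2\le2\|\nabla\hat f(x_T)\|^2+\frac{2\eta^2}{400R^2}\le101L\kappa\eta\le\theta\|g_0\|^2.$$
The cycle therefore ends by the gradient test, no later than $T$.

Finally, $\hat f(x_0)-f(x^*)\le LD^2/4\le\kappa^2\eta/\theta^2$. If $T\ge2$, then (19) at $k=T-1$ gives
$$2^{\lfloor(T-2)/N\rfloor}<\frac{\kappa}{50\theta^2}\le\frac{\theta^{-3}}{5000}.$$
Hence $T\le3N\log_2(1/\theta)$. ∎

**Remark 4.** Choose $\theta=\min\{1/2,\|g_0\|^{1/3}\}$ in each cycle. If the iterates converge to $x^*$, then (25) eventually holds. The local complexity is then $\mathcal O(\sqrt\kappa\log(1/\epsilon))$, with one gradient and one function value per iteration. Neither $\mu$ nor $M$ has to be known.

## 8 Conclusions

On strictly convex quadratics with a known curvature bound, all the additional evaluations spent on the exact matrix $H_k$ save at most one iteration over the whole run. Formula (5) attains this delay, and it is essentially the only secant formula that does. Its stabilized form keeps the $\sqrt\kappa$ rate under gradient errors and near nondegenerate minimizers.

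We have not run computational experiments, and Proposition 6 does not cover rounding errors in the coefficients. Adapting $L$ on nonquadratic problems while keeping the local rate remains open.
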